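# A Sharp Dwell-Time Threshold for Submodular Policy Learning in Open Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long agents must stay in an open system for the team to learn an efficient allocation under a monotone submodular utility. Each agent has at most $m$ actions, receives only its own marginal gains as feedback, and sends no messages. Any number of agents may arrive and depart in every round, provided that each stays for $L$ rounds. For a fixed but unknown utility, we prove that a constant fraction of the finite-horizon optimum becomes attainable at the sharp threshold $L=\ln m/\ln\ln m$. Below it, even a central controller earns a vanishing fraction. At any fixed factor above it, a local rule earns a constant fraction. With $L=O(\varepsilon^{-5}\ln(m/\varepsilon))$, a multi-scale KL-mirror rule earns the fraction $1-1/e-\varepsilon$, and $1-1/e$ is best possible. This last guarantee extends to tabular policies in partially observed stationary environments. All guarantees are purely multiplicative. None depends on the number of agents, the size of the gains, or the variation of an optimal policy.

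## I. Introduction

Agents in an open multi-agent system must learn to cooperate while their teammates are being replaced. This works only if learning is faster than turnover. If learning slows down as the team grows, a large team may be replaced entirely before it has learned anything useful.

Liu et al. [1] formulate this problem for submodular team utilities, building on [2]. Their method, SubMAPL, applies KL-mirror ascent to local marginal gains. Over $T$ rounds, it earns half of the sum of the stagewise optima, less

$$
\frac{D_1+\mathcal V_T^{\rm open}}{2\eta}+\frac{\eta TNB^2}{4}.
$$

Here $\eta$ is the step size, $N$ bounds the population, $B$ bounds the marginal gains, and $D_1$ is an initial KL divergence. The variation $\mathcal V_T^{\rm open}$ depends on the algorithm's own iterates, so the bound does not identify which arrival schedules can be tolerated. The same term appears in the sequel [3]. Population size is an obstacle even without turnover. With $D_1=N\ln m$ and stage optimum $F^\star$, the bound is vacuous until $T>2(NB/F^\star)^2\ln m$, which can be of order $N^2\ln m$.

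For fixed teams, consensus-based methods reach the factor $1-1/e$, up to a regret that grows with the team size and the comparator's path length [4], [5]. Uncoupled learning in smooth games has an additive loss linear in $N$ [6]. Parallel algorithms reach $1-1/e-\varepsilon$ in a number of rounds polylogarithmic in $Nm$, but need a coordinator and a fixed ground set [7]–[9].

The closest work on turnover is by Lykouris, Syrgkanis, and Tardos [10]. They combine adaptive learners with a slowly changing benchmark, and we follow that plan. They construct benchmarks for particular games, either greedily, with a loss in the factor and a dependence on the range of values, or through differential privacy in large games. To our knowledge, no population-independent guarantee was known for general submodular utilities.

#### Contribution

We replace the variation term by a condition that can be checked in advance: each agent stays for at least $L$ rounds.

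1. **The optimal factor under arbitrary turnover.** A dwell time logarithmic in $m$ suffices to earn $1-1/e-\varepsilon$ of the optimum, counting every round spent learning (Theorem 1). The benchmark knows the utility and the schedule, and may change every policy in every round.
2. **A sharp threshold.** Constant efficiency begins at $L=\ln m/\ln\ln m$, with leading constant exactly one. The threshold is the same for agents that never communicate and for a central controller (Theorem 2).
3. **Two structural tools.** Each agent's regret can be charged to its own share of the optimum, which removes $N$ and $B$ (Lemmas 1 and 3). A dwell time forces the agents present throughout a short window to carry almost all of the optimum on average, which removes the variation (Lemma 2).

#### Organization

Section II states the model, and Section III studies the benchmark. Section IV gives two learning rules, which Section V analyzes together with the lower bounds. Section VI lists what remains open.

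#### Notation

For a set function $G$, write $G(S\mid A)=G(A\cup S)-G(A)$, omitting braces for singletons. For weights $w$, write $w(S)=\sum_{e\in S}w(e)$. Intervals of rounds are sets of consecutive integers, and $[T]=\{1,\dots,T\}$. Throughout, $\alpha=1-1/e$ and $m\ge2$.

## II. System Setup and Problem Formulation

### A. Open Decision Process

Agent $i$ has a nonempty action set $\mathcal A_i$ with $|\mathcal A_i|\le m$, and an observation map $O_i$ on a finite state space $\mathcal S$. It is active during an interval contained in $[T]$. An agent that returns counts as a new agent with copies of its former actions. The schedule is arbitrary, fixed in advance, and unknown to the agents. Let $\mathcal N_t$ be the active set in round $t$, with $\mathcal N_t=\emptyset$ for $t\notin[T]$.

In round $t$, each active agent sees $O_i(s_t)$ and either plays one action or idles. Let $A_t$ be the set of played pairs $(i,a)$, and let $A_t^{-i}$ omit the pair of agent $i$. The team earns $F(A_t;s_t)$, and $s_{t+1}\sim P_t(\cdot\mid s_t,A_t)$. Every active agent, idle or not, then receives the feedback used in [1]:

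$$
g_{i,t}(a)=F\big((i,a)\mid A_t^{-i};s_t\big),\qquad a\in\mathcal A_i. \tag{1}
$$

**Assumption 1 (Utility).** For every $s$, the function $F(\cdot\,;s)$ is monotone and submodular on the set of all agent-action pairs, and $F(\emptyset;s)=0$.

**Assumption 2 (State Distribution).** There are numbers $\mu(s)\ge\mu_{\min}>0$ and $\nu\ge1$ such that, however the actions are chosen,

$$
\mu(s)\le\Pr(s_t=s)\le\nu\mu(s),\qquad s\in\mathcal S,\ t\in[T].
$$

A *single-state system* has $\mu_{\min}=\nu=1$, and we then omit $s$. An uncontrolled stationary chain has $\nu=1$, however slowly it mixes. A controlled chain qualifies if its initial law and all its transition laws lie between $\mu$ and $\nu\mu$.

The model in [1] also allows the utility to change arbitrarily with time. No constant factor is possible in that generality: if one agent's only useful action is secretly redrawn in each round, every learner earns a $1/m$ fraction.

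**Definition 1 (Dwell Time).** A system has dwell time $L$ if every agent is active for at least $L$ rounds.

### B. Local Learning Rules

A *local rule* chooses an agent's action from its own observations, past actions, and past feedback. It may also use the round number, the parameters $m,L,\mu_{\min}$, private randomness, and a random seed shared before deployment. Agents do not know how many others are present and are not told of arrivals or departures.

A *central controller* knows the schedule, sees all feedback and all realized utilities, and chooses $A_t$. It does not know $F$ in advance.

We use the partition multilinear extension of [1], [2]. Suppose each agent independently plays $a$ with probability $x_i(a)$ and otherwise idles. Then $\tilde f(x;s)=\mathbb E\,F(A;s)$ is a polynomial, and by [1, Lemma 2],

$$
\frac{\partial\tilde f}{\partial x_i(a)}(x;s)=\mathbb E\,F\big((i,a)\mid A^{-i};s\big). \tag{2}
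$$

### C. Problem Statement

For an interval $I$, let $J_I=\mathbb E\sum_{t\in I\cap[T]}F(A_t;s_t)$, and let $J=J_{[T]}$. As in [1], $J^\star$ is the largest value of $J$ over sequences of factorized policies $\prod_i\pi^i_t(\cdot\mid O_i(s_t))$, chosen with full knowledge of the system.

**Problem 1 (Efficiency Under Turnover).** Determine

$$
\mathcal E(m,L)=\sup_{\text{local rules}}\ \inf_{\text{systems}}\ \frac{J}{J^\star}.
$$

The infimum ranges over single-state systems with dwell time $L$ and $J^\star>0$, of every population size and horizon.

Let $\mathcal E^{\rm cen}(m,L)\ge\mathcal E(m,L)$ be the corresponding quantity for central controllers.

## III. The Persistent Benchmark

### A. Truncated Marginal Gains

Let $G$ be normalized, monotone, and submodular. The *shares* of an ordered set $X=\{e_1,\dots,e_n\}$ are $w(e_j)=G(e_j\mid\{e_1,\dots,e_{j-1}\})$. They form the classical greedy vector of a polymatroid. Telescoping and submodularity give

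$$
w(X)=G(X),\qquad w(S)\le G(S)\quad\text{for all }S\subseteq X. \tag{3}
$$

**Lemma 1 (Truncation).** For every set $A$ and every $S\subseteq X$,

$$
w(S)\le G(A)+\sum_{e\in S}\min\{G(e\mid A),\,w(e)\}.
$$

*Proof.* Let $S'=\{e\in S:G(e\mid A)<w(e)\}$. Then

$$
w(S')\le G(S')\le G(A)+\sum_{e\in S'}G(e\mid A).
$$

Add $w(S\setminus S')$ to both sides. ∎

An agent therefore needs to compete only with gains truncated at its own share. The shares sum to the optimum, whatever the number of agents.

### B. Stability Under a Dwell Time

A *decision rule* $\phi$ of agent $i$ maps its observations to actions. For a set $\Phi$ of pairs $(i,\phi)$, define

$$
\Phi(s)=\{(i,\phi(O_i(s))):(i,\phi)\in\Phi\},\qquad G(\Phi)=\sum_s\mu(s)F(\Phi(s);s).
$$

This $G$ is normalized, monotone, and submodular. A *profile* for a set of agents contains at most one pair for each of them, and no other pairs.

The *core* of an interval $I$ is $C(I)=\bigcap_{t\in I}\mathcal N_t$. Let $V(I)$ be the maximum of $G$ over profiles for $C(I)$, and write $V_t=V(\{t\})$. A factorized policy is a mixture of profiles, so Assumption 2 gives

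$$
J^\star\le\nu\sum_tV_t, \tag{4}
$$

with equality for single-state systems.

**Lemma 2 (Persistence of the Optimum).** Suppose the dwell time is $L$. All sums below range over $t\in\mathbb Z$.

1. If $d$ and $K$ are positive integers with $L\ge(K+1)d$, then
$$
\sum_tV([t-d,t])\ge\Big(1-\frac2{\sqrt K}\Big)\sum_tV_t.
$$
2. If $1\le\ell\le L$, then
$$
\sum_tV_t\le\Big\lceil\frac L{L-\ell+1}\Big\rceil\sum_tV([t,t+\ell-1]).
$$

*Proof.* (1) Fix $t_0$ and put $t_j=t_0+jd$ for $j\in\mathbb Z$. Write $I_j=[t_{j-1},t_j]$. Let *cohort* $j$ consist of the agents whose first round lies in $(t_{j-1},t_j]$. These agents are active throughout $[t_j,t_{j+K}]$.

Let $\Phi_j$ attain $V_{t_j}$, and let $Y_j$ be its part in cohort $j$. The agents of $\Phi_j\setminus Y_j$ lie in $C(I_j)$, as do cohorts $j-K,\dots,j-1$. We replace $Y_j$ by a sparse sample of earlier newcomers.

Mark each cohort independently with probability $\rho=K^{-1/2}$, and set

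$$
Z_j=\bigcup\{Y_k:\ j-K\le k<j,\ k\text{ marked}\},\qquad \Delta_j=\mathbb E\,G(Y_j\mid Z_j).
$$

Let $\Phi'_j$ be the part of $\Phi_j$ in unmarked cohorts. Then $R_j=(\Phi'_j\setminus Y_j)\cup Z_j$ uses no agent twice, so it is a profile for $C(I_j)$. Since $Z_j\subseteq R_j$ and $\Phi'_j\subseteq R_j\cup Y_j$,

$$
V(I_j)\ge G(R_j)\ge G(\Phi'_j)-G(Y_j\mid Z_j).
$$

Each pair of $\Phi_j$ lies in $\Phi'_j$ with probability $1-\rho$. Taking expectations and applying (3) to the shares of $\Phi_j$ yields

$$
V(I_j)\ge(1-\rho)V_{t_j}-\Delta_j. \tag{5}
$$

To bound the errors, note that $Z_j$ is also a profile for $C(I_j)$. Add its parts in increasing order of $k$. The parts preceding $Y_k$ are contained in $Z_k$, so

$$
V(I_j)\ge G(Z_j)\ge\sum_{k=j-K}^{j-1}\mathbf 1\{k\text{ marked}\}\,G(Y_k\mid Z_k).
$$

The mark of $k$ is independent of $Z_k$. Taking expectations and summing over $j$ gives $\sum_jV(I_j)\ge K\rho\sum_k\Delta_k$, that is, $\sum_k\Delta_k\le\rho\sum_jV(I_j)$. With (5),

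$$
\sum_jV(I_j)\ge\frac{1-\rho}{1+\rho}\sum_jV_{t_j}\ge(1-2\rho)\sum_jV_{t_j}.
$$

Sum over $t_0=1,\dots,d$.

(2) Put $d=L-\ell+1$. An agent in $\mathcal N_t$ is active throughout some interval $[b,b+L-1]$ containing $t$. Let $j=\lfloor(t-b)/d\rfloor$. Then $0\le j<\lceil L/d\rceil$ and $b\le t-jd\le b+d-1$, so the agent is active throughout $[t-jd,\,t-jd+\ell-1]$. Splitting an optimal profile according to $j$ and using subadditivity gives

$$
V_t\le\sum_{0\le j<\lceil L/d\rceil}V([t-jd,\,t-jd+\ell-1]).
$$

Sum over $t$. ∎

Part 1 loses almost nothing on short windows and will give the optimal factor. Part 2 allows windows nearly as long as the dwell time and will give the sharp threshold.

## IV. Population-Independent Policy Learning

### A. Multi-Scale KL-Mirror Update

An agent does not know its share, so it learns over pairs of an action and a truncation level. We use the weighted-entropy mirror step of Bubeck et al. [11], and create levels as gains are observed.

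Fix $\eta\in(0,1/4]$ and a positive integer $\ell$. Put

$$
Q=\frac{m\ell}\eta,\qquad\delta=\frac1{4Q^3},\qquad\Lambda=\frac{9\ln Q}\eta.
$$

A *table* is a finitely supported function $p(a,v)\ge0$, where $a\in\mathcal A_i$ and $v\in\{2^k:k\in\mathbb Z\}$, with total mass $|p|\le1$. It defines the categorical policy

$$
x(a)=(1-\eta)\sum_vp(a,v)+\frac{1-(1-\eta)|p|}{|\mathcal A_i|}. \tag{6}
$$

Given gains $g\ge0$, the table is updated in two steps:

$$
\bar p(a,v)=p(a,v)+\delta\,\mathbf 1\{\|g\|_\infty/Q\le v\le2Q\|g\|_\infty\}, \tag{7}
$$

$$
p^+(a,v)=\bar p(a,v)\exp\!\Big(\eta\,\frac{\min\{g(a),v\}-\lambda}{v}\Big). \tag{8}
$$

Here $\lambda$ is the least nonnegative number for which $|p^+|\le1$. In particular, $\lambda|p^+|=\lambda$.

To pass the factor $1/2$, we use the known non-oblivious weighting of gradients [12], [13], sampled in occasional exploration rounds as in [14]. The shared seed supplies independent variables $\xi_t\sim\mathrm{Bernoulli}(\eta)$ and $z_t\in[0,1]$, where $z_t$ has density $e^{z-1}/\alpha$. An *epoch* is an interval $[k\ell+1,(k+1)\ell]$ with $k\in\mathbb Z$.

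> **Algorithm 1: Multi-Scale Policy Learning (agent $i$)**
>
> On arrival and at the start of each epoch, create a zero table for each observation. In round $t$:
>
> 1. Form $x_{i,t}$ by (6) from the table of $O_i(s_t)$.
> 2. If $\xi_t=0$, play a sample from $x_{i,t}$.
> 3. If $\xi_t=1$, play a sample from $x_{i,t}$ with probability $z_t$, and idle otherwise. Then update that table by (7)–(8) with $g_{i,t}$.

Apart from $(\xi_t,z_t)$, all random choices are independent across agents.

### B. Search and Hold

Near the threshold, weights must grow by an unbounded factor per round. Our second rule, for single-state systems, reweights aggressively in the manner of Clarkson [15]. It rarely samples a good action, and compensates by holding each one that it finds.

Fix $\theta\in(0,1)$ and a positive integer $H$, and put $q=\theta/H$.

> **Algorithm 2: Search and Hold (agent $i$)**
>
> On arrival, let $y$ be uniform on $\mathcal A_i$ and start searching. In round $t$:
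>
> 1. If holding, repeat the held action. If searching, play $a_{i,t}\sim y$.
> 2. Let $\tau_{i,t}$ be the largest value of $g_{i,t}$ for which $\gamma:=y\{a:g_{i,t}(a)\ge\tau_{i,t}\}\ge q$.
> 3. If searching and $g_{i,t}(a_{i,t})\ge\tau_{i,t}$, declare a *success* with probability $q/\gamma$. After a success, hold $a_{i,t}$ for the next $H-1$ rounds, then resume searching.
> 4. Divide $y(a)$ by $q$ for every $a$ with $g_{i,t}(a)>\tau_{i,t}$. Normalize $y$, then average it with the uniform distribution.

This rule needs no common clock, no shared seed, and no idling.

## V. Performance Analysis

### A. Truncated Regret and Epochwise Bound

**Lemma 3 (Regret at Every Scale).** Start from the zero table and apply (7)–(8) to arbitrary vectors $g_1,\dots,g_n\ge0$, where $n\le\ell$. Let $x_k$ be the policy before update $k$. For every action $a$ and every $w\ge0$,

$$
\sum_{k=1}^n\langle x_k,g_k\rangle\ge(1-2\eta)\sum_{k=1}^n\min\{g_k(a),w\}-\Lambda w.
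$$

*Proof.* We may assume $w>0$. Write $r_k=\langle x_k,g_k\rangle$. Every coordinate of $x_k$ is at least $\eta/m$. If $\|g_k\|_\infty\ge Qw$ for some $k$, then $r_k\ge\ell w$ and the claim follows. Suppose therefore that $\|g_k\|_\infty<Qw$ for all $k$.

Let $p_k,\bar p_k,\lambda_k$ be the quantities in update $k$. Define

$$
\hat g_k(b,v)=\min\{g_k(b),v\},\qquad\Psi(p)=\sum_{b,v}v\,p(b,v),\qquad\psi_k=\Psi(\bar p_k)-\Psi(p_k).
$$

Summing the geometric series of levels in (7) gives $\psi_k\le4\delta mQ\|g_k\|_\infty\le\eta w/\ell$. Hence $\sum_k\psi_k\le\eta w$.

We first bound the normalizers. By (8) and $e^u\ge1+u$,

$$
\bar p_k(b,v)\ge p_{k+1}(b,v)\Big(1+\eta\,\frac{\lambda_k-\hat g_k(b,v)}v\Big).
$$

Multiply by $v$, sum, and use $\lambda_k|p_{k+1}|=\lambda_k$ to get

$$
\lambda_k\le\langle p_{k+1},\hat g_k\rangle+\frac{\Psi(p_k)-\Psi(p_{k+1})+\psi_k}\eta.
$$

Since $p_{k+1}\le e^\eta\bar p_k$, (6) and (7) give $\langle p_{k+1},\hat g_k\rangle\le e^\eta\big(r_k/(1-\eta)+\psi_k\big)$. Telescoping from $\Psi(p_1)=0$ yields

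$$
\sum_k\lambda_k\le\frac{e^\eta}{1-\eta}\sum_kr_k+2w. \tag{9}
$$

Now let $k_0$ be the first index with $\|g_{k_0}\|_\infty\ge w/Q$. Earlier indices contribute at most $\ell w/Q\le w$ to $\sum_k\min\{g_k(a),w\}$. This also settles the case in which $k_0$ does not exist.

Let $v\in[w,2w)$ be a power of two. It satisfies the condition in (7) at index $k_0$, so

$$
1\ge p_{n+1}(a,v)\ge\delta\exp\Big(\frac\eta v\sum_{k\ge k_0}\big(\hat g_k(a,v)-\lambda_k\big)\Big).
$$

Taking logarithms and using (9),

$$
\sum_k\min\{g_k(a),w\}\le\frac{e^\eta}{1-\eta}\sum_kr_k+\Big(3+\frac{2\ln(4Q^3)}\eta\Big)w.
$$

As $Q\ge8$, the coefficient of $w$ is at most $\Lambda$. Finally, $(1-\eta)e^{-\eta}\ge1-2\eta$. ∎

**Proposition 1 (Epochwise Bound).** Under Assumptions 1 and 2, for every schedule and every epoch $I$, Algorithm 1 satisfies

$$
J_I\ge(1-\eta)\,\alpha\Big[(1-2\eta)\ell-\frac\Lambda{\eta\mu_{\min}}\Big]V(I).
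$$

*Proof.* We may assume $C(I)\ne\emptyset$, so that $I\subseteq[T]$. Let $\Phi=\{(i,\phi_i):i\in C(I)\}$ attain $V(I)$. Let $w_i(s)$ be the shares of $\Phi(s)$ under $F(\cdot\,;s)$, and put $\bar w_{i,o}=\max\{w_i(s):O_i(s)=o\}$. Then

$$
\sum_{i,o}\bar w_{i,o}\le\sum_s\sum_iw_i(s)=\sum_sF(\Phi(s);s)\le\frac{V(I)}{\mu_{\min}}.
$$

Apply Lemma 3 to the table of each core agent $i$ and observation $o$, with action $\phi_i(o)$ and level $\bar w_{i,o}$. Summing gives, on every sample path,

$$
\sum_{t\in I}\xi_t\sum_{i\in C(I)}\langle x_{i,t},g_{i,t}\rangle
\ge(1-2\eta)\sum_{t\in I}\xi_t\sum_{i\in C(I)}\min\big\{g_{i,t}(\phi_i(O_i(s_t))),\,w_i(s_t)\big\}-\frac{\Lambda V(I)}{\mu_{\min}}.
$$

We have $g_{i,t}(a)\ge F((i,a)\mid A_t;s_t)$. By Lemma 1, the inner sum on the right is therefore at least $F(\Phi(s_t);s_t)-F(A_t;s_t)$. Since all gains and utilities are nonnegative,

$$
\sum_{t\in I}\xi_t\Big[F(A_t;s_t)+\sum_{i\in\mathcal N_t}\langle x_{i,t},g_{i,t}\rangle\Big]
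\ge(1-2\eta)\sum_{t\in I}\xi_tF(\Phi(s_t);s_t)-\frac{\Lambda V(I)}{\mu_{\min}}. \tag{10}
$$

Condition on $s_t$ and all earlier rounds, and put $h_t(z)=\tilde f(zx_t;s_t)$. Given also $\xi_t=1$ and $z_t=z$, the bracket in (10) has mean $h_t(z)+h_t'(z)$, by (2). Since $h_t(0)=0$,

$$
\int_0^1\frac{e^{z-1}}\alpha\big(h_t(z)+h_t'(z)\big)\,dz=\frac{h_t(1)}\alpha.
$$

Moreover, $\xi_t$ is independent of $s_t$, and $\mathbb E\,F(\Phi(s_t);s_t)\ge V(I)$ by Assumption 2. Taking expectations in (10) gives

$$
\frac\eta\alpha\sum_{t\in I}\mathbb E\,h_t(1)\ge\Big[(1-2\eta)\eta\ell-\frac\Lambda{\mu_{\min}}\Big]V(I).
$$

The rounds with $\xi_t=0$ alone earn $(1-\eta)\sum_{t\in I}\mathbb E\,h_t(1)$ in expectation, which proves the claim. ∎

Agents that arrive or depart during an epoch cause no loss in this bound, however valuable or numerous they are.

### B. Finite-Horizon Guarantee

Given $\varepsilon\in(0,1)$, put $\eta=\varepsilon/4$. Let $\ell$ be the least positive integer with $\ell\ge9\eta^{-3}\mu_{\min}^{-1}\ln(m\ell/\eta)$, and define

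$$
L_\varepsilon=2\ell\big(\lceil\eta^{-2}\rceil+1\big)=O\!\Big(\frac1{\varepsilon^5\mu_{\min}}\ln\frac m{\varepsilon\mu_{\min}}\Big).
$$

**Theorem 1 (Optimal Factor Under Arbitrary Turnover).** Suppose Assumptions 1 and 2 hold and the dwell time is $L_\varepsilon$. For every population, schedule, and horizon, Algorithm 1 satisfies

$$
J\ge\frac{1-1/e-\varepsilon}\nu\,J^\star.
$$

In particular, $J\ge(1-1/e-\varepsilon)J^\star$ for single-state systems and for uncontrolled stationary states.

*Proof.* Assume $\varepsilon<\alpha$, since otherwise there is nothing to prove. The choice of $\ell$ gives $\Lambda/(\eta\mu_{\min})\le\eta\ell$. By Proposition 1, every epoch satisfies

$$
J_I\ge(1-4\eta)\,\alpha\,\ell\,V(I). \tag{11}
$$

The interval $[t-2\ell,t]$ contains the epoch preceding that of $t$, and enlarging an interval cannot increase $V$. Each epoch arises in this way from exactly $\ell$ integers $t$. Lemma 2(1), with $d=2\ell$ and $K=\lceil\eta^{-2}\rceil$, now gives

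$$
\sum_{\text{epochs }I}\ell\,V(I)\ge\sum_tV([t-2\ell,t])\ge(1-2\eta)\sum_tV_t.
$$

Combine this with (4) and (11), and note that $(1-4\eta)(1-2\eta)\alpha\ge\alpha-6\alpha\eta\ge\alpha-\varepsilon$. ∎

**Remark 1 (Short Visits).** Proposition 1 holds for every schedule. If some agents stay fewer than $L_\varepsilon$ rounds, the same proof gives $J\ge(\alpha-\varepsilon)\sum_tV_t$, with those agents omitted from $V_t$.

**Remark 2 (No Idling).** Setting $\xi_t=z_t=1$ in every round gives exactly the protocol of [1], with no idling and no shared seed. Since $\sum_{e\in A}F(e\mid A\setminus\{e\};s)\le F(A;s)$, the bracket in (10) then has conditional mean at most $2h_t(1)$. The same proof yields $J\ge(1/2-\varepsilon)J^\star/\nu$.

**Remark 3 (Episodic Coverage).** Suppose the return of an episode is a fixed normalized monotone submodular function of the played triples (agent, action, time), as in [1, Example 1]. Suppose also that its marginal gains are reported after each episode. Treat an episode as a round and each (agent, time) pair as an agent. By (11), the expected average return over the first $\ell=O(\varepsilon^{-3}\ln(m/\varepsilon))$ episodes is at least $1-1/e-\varepsilon$ of the optimum. This number depends on neither the team size nor the episode length.

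### C. Sharp Dwell-Time Threshold

All systems in this subsection have a single state.

**Proposition 2 (Search-and-Hold Bound).** For every schedule and every interval $I$ of $\ell\ge H$ rounds, Algorithm 2 satisfies

$$
J_I\ge\frac\theta{1+\theta}\big[(1-\theta)(\ell-H)-M\big]V(I),\qquad M=\frac{\ln(2m)+\ell\ln4}{\ln(1/q)}.
$$

*Proof.* Assume $C(I)\neq\emptyset$. Let $\{(i,a_i^\star):i\in C(I)\}$ attain $V(I)$, with shares $w_i$.

*Optimal actions rarely exceed the quantile.* By maximality of $\tau_{i,t}$, the actions with $g_{i,t}(a)>\tau_{i,t}$ have total weight below $q$. The normalizing constant in step 4 is thus at most $2$. That step multiplies $y(a_i^\star)$ by at least $1/4$, and by at least $1/(4q)$ if $g_{i,t}(a_i^\star)>\tau_{i,t}$. This weight always lies in $[1/(2m),1]$, so

$$
\big|\{t\in I:g_{i,t}(a_i^\star)>\tau_{i,t}\}\big|\le M. \tag{12}
$$

*Each success is paid $H$ times.* Let $I'$ be the first $\ell-H$ rounds of $I$. For a core agent $i$, put $c_{i,u}=\tau_{i,u}$ if it succeeds in round $u$, and $c_{i,u}=0$ otherwise.

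Fix $t\in I$ and consider the core agents with a success in $I'\cap(t-H,t]$. Each has exactly one such success and still plays that action at time $t$. Order them by success time, breaking ties arbitrarily, as in the analysis of streaming algorithms [16]. If $i$ succeeded at time $u$, the pairs of all its predecessors belong to $A_u^{-i}$. By submodularity, its marginal gain over them is at least $\tau_{i,u}$. Therefore

$$
F(A_t)\ge\sum_{u\in I'\cap(t-H,t]}\ \sum_{i\in C(I)}c_{i,u}.
$$

Let $U_u$ be the set of core agents searching in round $u$. The past and $A_u^{-i}$ determine $g_{i,u}$ and $\tau_{i,u}$. Given them, an agent $i\in U_u$ succeeds with probability exactly $q$. Summing over $t\in I$ and using $Hq=\theta$ gives

$$
J_I\ge\theta\sum_{u\in I'}\mathbb E\sum_{i\in U_u}\tau_{i,u}. \tag{13}
$$

*Low utility forces large quantiles.* Lemma 1, applied to the optimal pairs of the agents in $U_u$, gives

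$$
\sum_{i\in U_u}w_i\le F(A_u)+\sum_{i\in U_u}\big(\tau_{i,u}+w_i\,\mathbf 1\{g_{i,u}(a_i^\star)>\tau_{i,u}\}\big).
$$

A core agent is outside $U_u$ only if it succeeded in one of the previous $H-1$ rounds, which has probability at most $\theta$. Sum over $u\in I'$, take expectations, and use (12) and (13):

$$
(1-\theta)(\ell-H)V(I)\le J_I+\frac{J_I}\theta+MV(I).
$$

Rearranging proves the claim. ∎

The matching lower bound uses nested hidden layers, a technique from the study of parallel algorithms [17], [18].

**Proposition 3 (Lower Bound for Central Controllers).** For all $m$ and $L$,

$$
\mathcal E^{\rm cen}(m,L)\le\frac{2(L+1)}{\lfloor m^{1/L}\rfloor}.
$$

*Proof.* Put $\beta=\lfloor m^{1/L}\rfloor$. Take $n$ agents, where $\beta$ divides $n$, each with $\beta^L$ actions and active in rounds $1,\dots,L$. Put $k=2n/\beta$.

Let $D_0$ be the set of all pairs. For $j=1,\dots,L$, obtain $D_j$ by keeping a uniformly random $1/\beta$ fraction of each agent's pairs in $D_{j-1}$, independently across agents. Define

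$$
F^{(t)}(A)=\sum_{j=0}^{t-1}\min\big\{|A\cap(D_j\setminus D_{j+1})|,\,k\big\}+|A\cap D_t|,\qquad F=F^{(L)}.
$$

The function $F$ is normalized, monotone, and submodular. It satisfies $F(A)\le|A|$. The set $D_L$ has one pair per agent and $F(D_L)=n$, so $J^\star=Ln$.

If $|A\cap D_t|\le k$, then $F(A)=F^{(t)}(A)\le(L+1)k$. Hence, whenever $|A_t\cap D_t|<k$, the realized utility and all the feedback (1) are the same under $F$ and $F^{(t)}$.

Consider a reference run in which round $t$ is answered using $F^{(t)}$. In that run, $A_t$ depends only on the controller's randomness and on $D_0,\dots,D_{t-1}$. Given these, the pairs of $A_t$ belong to $D_t$ independently, each with probability at most $1/\beta$. Chebyshev's inequality gives $\Pr(|A_t\cap D_t|\ge k)\le\beta/n$.

With probability at least $1-L\beta/n$, the true run therefore coincides with the reference run and earns at most $(L+1)k$ in every round. Some choice of the layers thus has

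$$
\frac J{J^\star}\le\frac{2(L+1)}\beta+\frac{L\beta}n.
$$

Let $n\to\infty$. ∎

Concatenating independent generations of agents gives the same bound over arbitrarily long horizons.

**Theorem 2 (Sharp Threshold).** Let $m\to\infty$ and $L=L(m)$.

1. If $L\le\ln m/\ln\ln m$, then $\mathcal E^{\rm cen}(m,L)\to0$.
2. If $L\ge\kappa\ln m/\ln\ln m$ for a fixed $\kappa>1$, then
$$
\liminf\mathcal E(m,L)\ge\frac1{18}\Big(\frac{\kappa-1}{\kappa+1}\Big)^3>0.
$$
3. If $L/\ln m\to\infty$, then both $\mathcal E(m,L)$ and $\mathcal E^{\rm cen}(m,L)$ tend to $1-1/e$.

*Proof.* Write $r=\ln m/\ln\ln m$.

(1) Here $m^{1/L}\ge\ln m$, so the bound of Proposition 3 is $O(1/\ln\ln m)$.

(2) Since $\mathcal E$ is nondecreasing in $L$, assume $L=\lceil\kappa r\rceil$. Apply Proposition 2 with

$$
\theta=\frac{\kappa-1}{2(\kappa+1)},\qquad\ell=\Big\lceil\frac{(1+\kappa)r}2\Big\rceil,\qquad H=\Big\lceil\frac\ell{\ln\ell}\Big\rceil.
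$$

Then $H/\ell\to0$ and $\ln(1/q)=(1+o(1))\ln\ln m$. Hence $M/\ell\to2/(1+\kappa)=1-2\theta$, and

$$
J_I\ge\Big(\frac{\theta^2}{1+\theta}-o(1)\Big)\ell\,V(I),
$$

uniformly over systems and intervals $I$ of $\ell$ rounds. Summing over all such intervals counts each round $\ell$ times, so

$$
J\ge\Big(\frac{\theta^2}{1+\theta}-o(1)\Big)\sum_tV([t,t+\ell-1]).
$$

Also, $L/(L-\ell+1)\to2\kappa/(\kappa-1)<1/\theta$. The factor in Lemma 2(2) is therefore at most $1+1/\theta$ for large $m$. With (4),

$$
\frac J{J^\star}\ge\frac{\theta^3}{(1+\theta)^2}-o(1).
$$

Since $\theta<1/2$, the main term is at least $4\theta^3/9$, which is the stated constant.

(3) Theorem 1 gives $\liminf\mathcal E\ge\alpha-\varepsilon$ for every $\varepsilon>0$.

For the converse, we use the following result of Mirrokni, Schapira, and Vondrák [19]. Fix $m\ge2$ and $\zeta>0$, and consider allocating $n$ items among $m$ bidders with monotone submodular valuations $v_a$. Any algorithm, possibly randomized, that approximates the optimal welfare within $1-(1-1/m)^m+\zeta$ needs exponentially many value queries in $n$.

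Regard items as agents and bidders as actions, with $F(A)=\sum_av_a(\{i:(i,a)\in A\})$. For fixed $m$ and $L$, simulating $L$ rounds of a central controller takes $O(n)$ value queries. Returning the allocation of a uniformly random round achieves the ratio $J/J^\star$. Hence $\mathcal E^{\rm cen}(m,L)\le1-(1-1/m)^m$ for every $L$, and this bound tends to $\alpha$. ∎

## VI. Conclusion

For a fixed submodular utility, the dwell time that suffices for efficient learning is set by the number of actions per agent and does not grow with the team. Constant efficiency begins at $\ln m/\ln\ln m$ rounds, and $O_\varepsilon(\ln m)$ rounds give the best possible factor up to $\varepsilon$. Central control improves neither the threshold nor the limiting factor.

Two questions remain open. We have not determined the exact efficiency between the two scales, and in particular whether $O_\varepsilon(\ln m/\ln\ln m)$ rounds already give $1-1/e-\varepsilon$. In addition, Assumption 2 excludes systems in which agents steer the state strongly, such as the mobile-coverage experiments of [1].
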